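# ONE LINEARIZATION, EVERY LOWER BOUND: A SHORT PROOF OF THE MINIMAX FRONTIERS FOR BUDGETED NETWORK EXPERIMENTS

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous (2026) determined the order of the minimax risk for Direct and Global effects on networks of bounded degeneracy when only $B$ outcomes are measured. We give a shorter, self-contained proof of that theorem, covering all of its budgets, moment exponents $q\in[2,\infty]$, and estimator classes. One integration by parts replaces an arbitrary estimator by a linear one on a prescribed family of outcome tables. Each lower bound then follows from an algebraic identity valid for every feasible sample, and a single identity gives both the unbiased and the unrestricted Direct rate. The upper bounds use a conflict-graph design with explicit probabilities and a second-moment calculation. The proof needs no forest decomposition, design-dependent prior, posterior calculation, or spectral theory. Its comparison constant is $640(k+1)^4$ for degeneracy $k$.

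## 1 Introduction

Suppose a training program is tested in a village where one resident advises hundreds of others. To observe that resident's response to training alone, the experimenter must train her and leave her contacts untrained. None of those contacts can then serve as an unexposed control. The experimenter can pay for this conflict in variance, or ignore the resident and pay in bias. A limit of $B$ follow-up interviews adds a further cost.

Theorem 1 of Anonymous (2026) quantifies these costs on every network $G$ of degeneracy at most $k$. For outcomes of scale $M$, the minimax risk has order

$$M^2\{B^{-1}+\Psi(G)\},$$

where $\Psi$ is one of three explicit functions of the degree sequence. The original proof uses four separate lower-bound arguments. The hardest splits the network into star forests and builds a prior by sorting and grouping the inclusion probabilities of the design. The upper bounds pass through matrix majorants and a Perron eigenvector. Since the estimators that attain the rates are all linear, we ask:

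> *Can the estimator be made linear first, so that the frontiers follow directly from the conflicts?*

It can, and the Direct effect shows the gain. Let $\lambda$ be a random linear estimator of a total $L$. Let $f$ be an outcome table supported on the adviser's treated outcome, and let $f'$ be supported on her contacts' control outcomes. Every sample misses one of the two, so $\lambda(f)\lambda(f')=0$. If $\lambda$ is unbiased, the two factors have covariance $-L(f)L(f')$, which forces large variances. If $\lambda$ is biased, summing the same identity over the network leaves just one extra term, the bias at a single table.

**Contributions.** The theorem is due to Anonymous (2026). We simplify its proof in three ways.

1. **One statistical lemma.** Lemma 1 linearizes any estimator. It is the only statistical input to the four lower bounds.
2. **One identity for both Direct rates.** The test tables are fixed before the design is chosen. They may overlap, so the network need not be decomposed.
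3. **Explicit sampling.** Lemma 2 gives all three upper bounds, with probabilities read off a degeneracy ordering.

Section 3 fixes the model. Section 4 states the theorem and the linearization lemma, and Section 5 describes the design. Appendix A contains all proofs.

## 2 Literature Review

Kandiros et al. (2024) introduced conflict graphs and the design in which units propose exposures independently and yield to units of higher priority. Kandiros et al. (2026) formulated the minimax problem on the conflict graph under moment constraints. They obtained lower bounds from design-adaptive mixtures and improved upper bounds by discarding difficult vertices. Their bounds concern general networks without a measurement budget and need not match. Karwa & Airoldi (2026) treat uniformly bounded outcomes, with lower bounds based on the probability, or the odds, that disjoint blocks of outcomes go unobserved.

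The closest work is Anonymous (2026), which contains the only earlier proof of the full theorem that we know. We keep its star-shaped hard instances, its use of Hölder duality, and its plan of subsampling a conflict-graph design with replacement. Our subsampling rule is the classical one of Hansen & Hurwitz (1943).

The integration by parts in Lemma 1 is the device behind the van Trees inequality (Van Trees, 1968; Gill & Levit, 1995), applied here to noiseless partial observation. Aronow & Lopatto (2026) and Anonymous (2026) apply Bessel's inequality to independent signs in order to bound unbiased estimators. Using a smooth prior in place of signs preserves the linear relations among overlapping tables, and these relations are what let us handle bias. Exploiting products that vanish on the edges of a graph is familiar from bounds on independent sets (Lovász, 1979). None of the results cited in this section is assumed in our proof.

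## 3 Problem Setup

Let $G=(V,E)$ be a known graph on $V=[n]$. Write $N_i$ for the neighbors of unit $i$, $N_i^+=N_i\cup\{i\}$, and $v_i=|N_i^+|$. The graph has degeneracy at most $k$ if each of its nonempty induced subgraphs has minimum degree at most $k$. Treatment is a vector $Z\in\{0,1\}^n$, and the outcome of $i$ depends only on $Z_{N_i^+}$.

**Target estimand.** A *target* is a pair $(i,a)\in V\times\{0,1\}$, and $a$ is its *arm*. For the Direct effect, $(i,a)$ prescribes $Z_i=a$ and $Z_j=0$ for $j\in N_i$. For the Global effect, it prescribes $Z_j=a$ for all $j\in N_i^+$. With $y_i^a$ denoting the corresponding potential outcome, the estimand is

$$\tau(y)=\frac1n\sum_i(y_i^1-y_i^0).$$

**Exposure compatibility.** Two targets conflict if they prescribe different values for some $Z_j$. This defines two conflict graphs.

- In $H_{\rm D}(G)$, the two targets of each unit conflict. For $i\ne l$, the targets $(i,a)$ and $(l,b)$ conflict exactly when $il\in E$ and $(a,b)\neq(0,0)$.
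- In $H_{\rm G}(G)$, the targets $(i,a)$ and $(l,b)$ conflict exactly when $a\ne b$ and $N_i^+\cap N_l^+\ne\varnothing$.

**Design-based risk.** A *procedure* with budget $B$ draws an independent set $S$ of the conflict graph $H$, with $|S|\le B$, from a law that does not depend on $y$. It then reports a Borel function $T_S(y_S)$. The minimax risk is

$$R(B,H;q,M)=\inf_{\text{procedures}}\ \sup_{y\in\mathcal Y_q(M)}\mathbb E\{T_S(y_S)-\tau(y)\}^2,\qquad \mathcal Y_q(M)=\Big\{y:\max_a\|y^a\|_q\le n^{1/q}M\Big\}.$$

The risk $R(B,H,\delta;q,M)$ restricts the infimum to procedures whose absolute bias is at most $\delta$ throughout $\mathcal Y_q(M)$.

## 4 Minimax Risk and Linearization

### 4.1 The frontiers

Put $s=1-1/q$ and define $t\in[1,\infty]$ by $1/t=1-2/q=2s-1$. With the empty vector having norm zero, set

$$U=\|(v_i^s)_{i\in V}\|_t,\qquad \Phi=\min_{D\subseteq V}\big\{|D|^{2s}+\|(v_i^s)_{i\notin D}\|_t\big\},\qquad \Theta=\min\big\{1,\ n^{-2s}\|(v_i^{2s})_{i\in V}\|_t\big\}.$$

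**Theorem 1** (Anonymous, 2026, with explicit constants)**.** *Let $G$ have degeneracy at most $k\ge1$. Let $1\le B\le n$, $q\in[2,\infty]$, $M>0$, and $\delta\ge0$. Then*

$$R(B,H_{\rm D}(G);q,M)\asymp_k M^2\{B^{-1}+n^{-2s}\Phi\},\tag{1}$$

$$R(B,H_{\rm D}(G),0;q,M)\asymp_k M^2\{B^{-1}+n^{-2s}U\},\tag{2}$$

$$R(B,H_{\rm G}(G),\delta;q,M)\asymp_k M^2\{B^{-1}+\Theta\},\tag{3}$$

*and (3) remains true with no bias constraint. In each case the two sides are within a factor $640(k+1)^4$ of each other.*

### 4.2 Normalization

A *table* is a vector $x\in\mathbb R^{V\times\{0,1\}}$. Define

$$\|x\|=\max_a\|(x_{i,a})_{i\in V}\|_q,\qquad L(x)=\sum_{i,a}x_{i,a}.$$

The substitution $x_{i,a}=(2a-1)y_i^a/(n^{1/q}M)$ maps $\mathcal Y_q(M)$ onto the unit ball and gives $\tau=Mn^{-s}L(x)$. From now on, procedures estimate $L$, and their worst risk is

$$\mathcal E=\sup_{\|x\|\le1}\mathbb E\{T_S(x_S)-L(x)\}^2.$$

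Theorem 1 says that the optimal $\mathcal E$ has the order of $n^{2s}/B$ plus $\Phi$, $U$, or $n^{2s}\Theta$, respectively.

### 4.3 Linearizing an arbitrary estimator

The following lemma holds for any conflict graph. Its tables may overlap and may be linearly dependent.

**Lemma 1** (Linearization)**.** *Fix a procedure with worst risk $\mathcal E<\infty$, and nonnegative tables $f_1,\dots,f_N$ with $\|\sum_r f_r\|\le\beta$, where $\beta>0$. For each sample $S$ of positive probability, there is a linear functional $\lambda_S$ on the span of these tables such that, with $e_S=\lambda_S-L$:*

*(a) $\lambda_S(f)=0$ whenever $f$ vanishes on $S$;*

*(b) $\mathbb E\sum_r e_S(f_r)^2\le10\beta^2\mathcal E$;*

*(c) if the procedure is unbiased, then $\mathbb E\,e_S(f)=0$ for all $f$ in the span.*

## 5 Sampling and Estimation within the Budget

For a vector $x$ indexed by units, write $x(A)=\sum_{i\in A}x_i$. Give each unit a probability $p_i\in(0,1/2]$ and a set $P_i\subseteq V\setminus\{i\}$ of units to which it yields. Call this choice *admissible* if

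- $p(P_i)\le1/2$ for every $i$, and
- $l\in P_i$ or $i\in P_l$ whenever distinct units $i,l$ have conflicting targets.

Independently, each unit $i$ proposes arm $0$, proposes arm $1$, or stays idle, with probabilities $p_i/2$, $p_i/2$, and $1-p_i$. A proposal by $i$ is accepted if all of $P_i$ is idle. The inverse-probability weights are

$$W_{i,a}=\frac{\mathbf 1\{i\text{ proposes }a\}}{p_i/2}\prod_{j\in P_i}\frac{\mathbf 1\{j\text{ is idle}\}}{1-p_j}.$$

Given $W$, draw targets $\alpha_1,\dots,\alpha_B$ independently with probabilities proportional to $W$. Set

$$S=\{\alpha_1,\dots,\alpha_B\},\qquad \widehat L(x)=\frac{\|W\|_1}{B}\sum_{r=1}^Bx_{\alpha_r}.$$

If $W=0$, take $S=\varnothing$ and $\widehat L=0$. The estimator is $T_S(x_S)=\mathbb E[\widehat L(x)\mid S]$, which is a linear function of $x_S$.

**Lemma 2** (Sampling)**.** *For an admissible choice and any integer $B\ge1$, this is an unbiased procedure with budget $B$. With $A_j=\{i:j\in P_i\}$, it satisfies*

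$$\mathcal E\le128\Big\{\frac{n^{2s}}B+\max_{x\in\mathbb R_+^V,\ \|x\|_q\le1}Q(x)\Big\},\qquad Q(x)=\sum_i\frac{x_i^2}{p_i}+\sum_jp_j\,x(A_j)^2 .$$

## 6 Discussion and Conclusion

Given the two lemmas, Theorem 1 follows from a degeneracy ordering and Hölder's inequality. The table compares the two proofs.

| Part | Anonymous (2026), Appendices D.2–D.4 | This paper |
|---|---|---|
| Measurement lower bound | Beta–binomial posterior, with $B=1$ treated separately | Lemma 1 and Cauchy–Schwarz |
| Unrestricted Direct lower bound | Three sign priors, one built by grouping inclusion probabilities | Lemma 1 and identity (A.8) |
| Unbiased Direct lower bound | A separate projection argument with two priors | The same identity |
| Passage from stars to $G$ | Star-forest decomposition and a comparison for each functional | Not needed |
| Compatible sampling | Diagonal majorants, weighted peeling, operator norms | Explicit probabilities and counting |
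| Budget reduction | Sampling tilted by a Perron vector | Sampling proportional to the weights |

Lemma 1 controls the linear estimator only on a prescribed family of tables. It does not assert that linear estimators are nearly minimax on every conflict graph. We have not optimized the dependence on $k$, and we do not address the separate results of Anonymous (2026) on growing degeneracy and exact saturation.

## A Proofs of the Main Results

**Notation.** Powers of vectors are taken entrywise, $x_A$ is the restriction of $x$ to $A$, and $\mathbf 1_A$ is an indicator vector. We use Hölder's inequality in the following forms, for $u\ge0$ and nonempty $A\subseteq V$:

$$\|u\|_t=\max_{z\ge0,\ \|z\|_q\le1}\sum_ju_jz_j^2,\qquad |x(A)|\le|A|^s\|x_A\|_q,\qquad\|x_A\|_2^2\le|A|^{2s-1}\|x_A\|_q^2.\tag{A.1}$$

### A.1 Proof of Lemma 1

*Proof.* Rescale the tables so that $\beta=1$, and write $Fb=\sum_rb_rf_r$ for $b\in\mathbb R^N$. Let $\theta_1,\dots,\theta_N$ be independent with density $\frac{15}{16}(1-u^2)^2$ on $[-1,1]$. Their joint density $\pi$, extended by zero, is continuously differentiable on $\mathbb R^N$. The scores

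$$\psi_r=-\frac{\partial_r\pi(\theta)}{\pi(\theta)}=\frac{4\theta_r}{1-\theta_r^2}$$

are independent and centered. Direct integration gives $\mathbb E_\theta\psi_r^2=10$ and $\mathbb E_\theta[\theta_{r'}\psi_r]=\mathbf 1\{r=r'\}$.

The table $X=F\theta$ satisfies $\|X\|\le1$. For $S$ of positive probability, $T_S(X_S)$ is bounded because $\mathcal E<\infty$. Define

$$\lambda_S(Fb)=\mathbb E_\theta\Big[T_S(X_S)\sum_rb_r\psi_r\Big]=-\int_{[-1,1]^N}T_S\big((F\theta)_S\big)\,\partial_b\pi(\theta)\,d\theta,$$

where $\partial_b=\sum_r b_r\partial_r$. Suppose that $b\neq0$ and $Fb$ vanishes on $S$. Along each line parallel to $b$, the first factor in the integral is constant and the second integrates to zero. By Fubini's theorem the integral vanishes. This applies in particular when $Fb=0$, so $\lambda_S$ is a well-defined linear functional, and it satisfies (a).

Since $\mathbb E_\theta[L(X)\psi_r]=L(f_r)$, we have

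$$e_S(f_r)=\mathbb E_\theta\big[\{T_S(X_S)-L(X)\}\psi_r\big].$$

Averaging this identity over $S$ gives (c). Bessel's inequality gives $\sum_re_S(f_r)^2\le10\,\mathbb E_\theta\{T_S(X_S)-L(X)\}^2$, and averaging over $S$ gives (b). □

### A.2 The measurement term

**Measurement bound.** *Every procedure with budget $1\le B\le n$ satisfies*

$$n^{2s}/B\le80\,\mathcal E.\tag{A.2}$$

*Proof.* Here and in all later lower bounds we may assume $\mathcal E<\infty$. Apply Lemma 1 to the $2n$ single-target indicators $\mathbf 1_\alpha$ and the all-ones table $\mathbf 1$, with $\beta=2n^{1/q}$. The table $\mathbf 1-\sum_{\alpha\in S}\mathbf 1_\alpha$ vanishes on $S$ and has total at least $n$. By (a) and Cauchy–Schwarz,

$$n^2\le\Big\{e_S(\mathbf 1)-\sum_{\alpha\in S}e_S(\mathbf 1_\alpha)\Big\}^2\le2B\Big\{e_S(\mathbf 1)^2+\sum_\alpha e_S(\mathbf 1_\alpha)^2\Big\}.$$

By (b), the right side has expectation at most $80Bn^{2/q}\mathcal E$. □

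### A.3 Proof of Lemma 2

*Proof.* Admissibility makes the support of $W$ an independent set, and $S$ is a subset of it with at most $B$ elements. We have $\mathbb E[\widehat L\mid W]=\sum_\alpha W_\alpha x_\alpha$ and $\mathbb EW_\alpha=1$, so $\widehat L$ is unbiased. Conditioning on $S$ preserves the mean and does not increase the variance. It remains to bound $\operatorname{Var}\widehat L$.

For $P\subseteq P_i$, we have $\prod_{j\in P}(1-p_j)^{-1}\le\{1-p(P)\}^{-1}\le1+2p(P)\le2$. Hence $\mathbb EW_{i,a}^2\le4/p_i$. Also $W_{i,0}W_{i,1}=0$, and for $i\ne l$,

$$\mathbb E[W_{i,a}W_{l,b}]\le\prod_{j\in P_i\cap P_l}(1-p_j)^{-1}\le1+2p(P_i\cap P_l)\le2.$$

The first inequality is an equality unless one unit yields to the other, in which case its left side is zero.

Consider first a nonnegative table supported on one arm $a$, with entries $x_i$ and $\|x\|_q\le1$. The moment bounds and (A.1) give

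$$\operatorname{Var}\mathbb E[\widehat L\mid W]\le4\sum_i\frac{x_i^2}{p_i}+2\sum_{i,l}p(P_i\cap P_l)\,x_ix_l=4\sum_i\frac{x_i^2}{p_i}+2\sum_jp_j\,x(A_j)^2,$$

$$\mathbb E\operatorname{Var}(\widehat L\mid W)\le\frac1B\sum_ix_i^2\,\mathbb E\big[W_{i,a}\|W\|_1\big]\le\frac1B\sum_ix_i^2\Big(\frac4{p_i}+4n\Big)\le4\sum_i\frac{x_i^2}{p_i}+\frac{4n^{2s}}B.$$

Thus $\operatorname{Var}\widehat L\le8\{Q(x)+n^{2s}/B\}$. Every table in the unit ball is a signed sum of four tables of this kind. Since $\widehat L$ is linear in the table, the triangle inequality for standard deviations costs at most a factor $16$ in the variance. □

### A.4 Proof of Theorem 1

*Proof.* Put $\kappa=k+1$. Repeatedly delete a vertex of degree at most $k$, and list the vertices in reverse order of deletion. Each vertex then has at most $k$ earlier neighbors. Let $C_j$ consist of $j$ and its later neighbors, let $O_i$ consist of $i$ and its earlier neighbors, and put $c_j=|C_j|$. Then

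$$i\in C_j\iff j\in O_i,\qquad N_i^+=O_i\cup C_i,\qquad|O_i|\le\kappa,\qquad c_j\le v_j\le\kappa c_j.$$

Each unit therefore lies in at most $\kappa$ of the stars $C_j$. For nonnegative $u,x,z\in\mathbb R^V$, this gives

$$\sum_ju_j\|x_{C_j}\|_q^2\le\kappa\|u\|_t\|x\|_q^2,\tag{A.3}$$

$$\Big\|\sum_jz_jc_j^{-1/q}\mathbf 1_{C_j}\Big\|_q\le\kappa\|z\|_q.\tag{A.4}$$

For (A.3), apply (A.1) to the vector $(\|x_{C_j}\|_q)_j$, whose $q$-norm is at most $\kappa^{1/q}\|x\|_q$. For (A.4), bound each coordinate of the sum by $\kappa$ times its largest term, and note that the $j$th summand has $q$-norm $z_j$.

**Step 1. Direct effect: attaining both rates.** Take $P_i=O_i\setminus\{i\}$ and $p_i=1/(2\kappa c_i^s)$. This choice is admissible, because distinct units conflict only along edges of $G$. For $x\ge0$ with $\|x\|_q\le1$, we have $x_j\le\|x_{C_j}\|_q$ and $x(A_j)\le x(C_j)\le c_j^s\|x_{C_j}\|_q$. By (A.3),

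$$Q(x)\le3\kappa\sum_jc_j^s\|x_{C_j}\|_q^2\le3\kappa^2U.$$

Lemma 2 gives an unbiased procedure with

$$\mathcal E\le128\,n^{2s}/B+384\kappa^2U.\tag{A.5}$$

Now let $D$ attain the minimum defining $\Phi$. The graph $G-D$ has degeneracy at most $k$, its degrees are no larger than in $G$, and its Direct conflict graph is an induced subgraph of $H_{\rm D}(G)$. Run the preceding procedure on $G-D$, reporting zero if $D=V$. By (A.1), omitting $D$ creates a bias of at most $2|D|^s$. Adding its square to the variance bound gives

$$\mathcal E\le128\,n^{2s}/B+384\kappa^2\Phi.\tag{A.6}$$

**Step 2. Direct effect: both lower bounds.** Fix any procedure and an integer $1\le m\le n$. Let $c_{(m)}$ be the $m$th largest of the $c_j$, and put

$$u_j=\min\{c_j,c_{(m)}\}^s,\qquad\Gamma=\|u\|_t.$$

At least $m$ entries of $u$ equal its maximum. Hence there is $z\ge0$ with

$$\|z\|_q=1,\qquad\sum_ju_jz_j^2=\Gamma,\qquad u_jz_j^2\le\Gamma/m\quad\text{for all }j.\tag{A.7}$$

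For $q>2$, take $z_j=(u_j/\Gamma)^{t/q}$, so that $u_jz_j^2=\Gamma\,u_j^t/\sum_lu_l^t$. For $q=2$, take $z_j=m^{-1/2}$ on $m$ maximal entries and zero elsewhere.

Define the tables

$$f_j=z_j\mathbf 1_{(j,1)},\qquad f_j'=\frac{u_jz_j}{c_j}\mathbf 1_{C_j\times\{0\}},\qquad g=\sum_j\{L(f_j')f_j+L(f_j)f_j'\}.$$

Since $u_j/c_j\le c_j^{-1/q}$, (A.4) gives $\|\sum_j(f_j+f_j')\|\le\kappa$. Moreover,

$$g=\sum_ju_jz_j^2\big\{\mathbf 1_{(j,1)}+c_j^{-1}\mathbf 1_{C_j\times\{0\}}\big\}.$$

By (A.7), each arm of $g$ sums to $\Gamma$ and has entries at most $\kappa\Gamma/m$. Therefore $\|g\|\le\Gamma^{1/q}(\kappa\Gamma/m)^s\le\kappa\Gamma m^{-s}$. Apply Lemma 1 to the family consisting of all $f_j$, all $f_j'$, and $m^sg/\Gamma$, with $\beta=2\kappa$. Write $J=40\kappa^2\mathcal E$ for the bound in (b).

The target $(j,1)$ conflicts with every target in $C_j\times\{0\}$. By (a), $\lambda_S(f_j)\lambda_S(f_j')=0$ for every $j$ and $S$. Substituting $\lambda_S=L+e_S$ and summing over $j$ gives

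$$\boxed{\ \Gamma+e_S(g)+\sum_je_S(f_j)\,e_S(f_j')=0.\ }\tag{A.8}$$

Take expectations and use $|ab|\le(a^2+b^2)/2$. By (b),

$$\Gamma\le J/2+|\mathbb E\,e_S(g)|,\qquad|\mathbb E\,e_S(g)|\le\Gamma m^{-s}\sqrt J.\tag{A.9}$$

*Unbiased procedures.* Here $\mathbb E\,e_S(g)=0$ by (c). Taking $m=1$, so that $u=c^s$, gives

$$U\le\kappa\Gamma\le20\kappa^3\mathcal E.\tag{A.10}$$

*Arbitrary procedures.* If $\sqrt J\le m^s/2$, then (A.9) gives $\Gamma\le J$. So in all cases $J\ge\min\{\Gamma,m^{2s}/4\}$.

Choose $m$ to be the least positive integer with $m^{2s}\ge\Phi/2$. Taking $D=V$ in the definition of $\Phi$ shows that $\Phi\le n^{2s}$, so $m\le n$. Let $D$ consist of $m-1$ units with the largest $c_j$. Then $|D|^{2s}\le\Phi/2$, and $v_j^s\le\kappa u_j$ for $j\notin D$. The definition of $\Phi$ gives $\Phi\le\Phi/2+\kappa\Gamma$. Hence $J\ge\min\{\Phi/(2\kappa),\Phi/8\}\ge\Phi/(4\kappa)$, that is,

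$$\Phi\le160\kappa^3\mathcal E.\tag{A.11}$$

**Step 3. Global effect: the lower bound.** Fix any procedure and any $z\ge0$ with $\|z\|_q\le1$. By (A.4), Lemma 1 applies with $\beta=\kappa$ to the tables

$$f_{j,a}=z_jc_j^{-1/q}\mathbf 1_{C_j\times\{a\}},\qquad j\in V,\ a\in\{0,1\}.$$

Every target in $C_j\times\{a\}$ prescribes $Z_j=a$. For each $j$, one of $f_{j,0},f_{j,1}$ therefore vanishes on $S$, and $e_S$ takes the value $-z_jc_j^s$ on that table. By (b), $\sum_jz_j^2c_j^{2s}\le10\kappa^2\mathcal E$. Maximizing over $z$ gives

$$n^{2s}\Theta\le\|v^{2s}\|_t\le\kappa^2\|c^{2s}\|_t\le10\kappa^4\mathcal E.\tag{A.12}$$

**Step 4. Global effect: attaining the rate.** Put $h_i=\sum_{j\in O_i}c_j\ge c_i$. Call distinct units $i,l$ *peers* if $O_i\cap O_l\ne\varnothing$ or $C_i\cap C_l\ne\varnothing$. Unit $i$ has at most $h_i+kc_i\le\kappa h_i$ peers. Take

$$p_i=\frac1{4\kappa^2h_i},\qquad P_i=\{\text{peers }l\text{ of }i:h_l\ge h_i\}\cup\{l\ne i:O_i\cap C_l\ne\varnothing\}.$$

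The second set lies in $\bigcup_{j\in O_i}O_j$, so it has at most $\kappa^2$ elements. Thus $p(P_i)\le1/(4\kappa)+1/4\le1/2$. If distinct units $i,l$ have conflicting targets, then $O_i\cup C_i$ meets $O_l\cup C_l$. Either they are peers, or one of $O_i\cap C_l$ and $O_l\cap C_i$ is nonempty. In each case one unit yields to the other, so the choice is admissible.

For $x\ge0$ with $\|x\|_q\le1$, (A.1) and (A.3) give

$$\Lambda:=\sum_ih_ix_i^2=\sum_jc_j\|x_{C_j}\|_2^2\le\sum_jc_j^{2s}\|x_{C_j}\|_q^2\le\kappa\|c^{2s}\|_t.$$

Each member of $A_l$ is a peer of $l$ or lies in $C_j$ for some $j\in C_l$. By Cauchy–Schwarz,

$$x(A_l)^2\le2\kappa h_l\sum_{i\text{ peer of }l}x_i^2+2c_l\sum_{j\in C_l}c_j\|x_{C_j}\|_2^2.$$

Divide by $h_l\ge c_l$ and sum over $l$. Each $i$ has at most $\kappa h_i$ peers, and each $j$ lies in at most $\kappa$ stars. Hence $\sum_lx(A_l)^2/h_l\le(2\kappa^2+2\kappa)\Lambda\le4\kappa^2\Lambda$, and

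$$Q(x)\le(4\kappa^2+1)\Lambda\le5\kappa^3\|c^{2s}\|_t.$$

We have both $\|c^{2s}\|_t\le\|v^{2s}\|_t$ and $\|c^{2s}\|_t\le\sum_jc_j^{2s}\le n^{2s-1}\sum_jc_j\le\kappa n^{2s}$. So $\|c^{2s}\|_t\le\kappa n^{2s}\Theta$, and Lemma 2 gives an unbiased procedure with

$$\mathcal E\le128\,n^{2s}/B+640\kappa^4n^{2s}\Theta.\tag{A.13}$$

**Step 5. Combining the bounds.** Multiply all bounds by $M^2n^{-2s}$ to return to the original scale. The upper bounds in (1), (2), and (3) are (A.6), (A.5), and (A.13). The lower bounds follow by adding (A.2) to (A.11), (A.10), and (A.12), respectively. Every resulting constant is at most $640\kappa^4$. The Global lower bound holds for all procedures, and the Global upper bound is attained by an unbiased one. Therefore (3) holds for every $\delta\ge0$ and also with no bias constraint. □
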